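# Shifts and Resonances in Short-and-Sparse Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the drop-quadratic objective for Short-and-Sparse (SaS) deconvolution finds when it does not find the kernel. We take a generic kernel of length $p_0$, Bernoulli-Gaussian spikes of rate $\theta$, and the standard penalty $\lambda=c_\lambda/\sqrt{\theta p_0}$. The shifts of the kernel then compete with *resonances*, narrowband vectors at the top of the covariance spectrum. The competition has two sharp thresholds. Above $\theta_{\rm loc}=c_\lambda/\sqrt{2p_0\log\log p_0}$, every local minimizer is asymptotically orthogonal to every shift. Below $\theta_{\rm loc}$, descent from a window of the data, followed by rounding, recovers both signals exactly. The global minimizers turn into resonances earlier, at a rate smaller by a factor of order $\sqrt{\log p_0}$. Between the thresholds, local search succeeds and global minimization fails.

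## 1 Introduction

A signal made of overlapping copies of one motif can be written as a cyclic convolution $y=a_0*x_0$, with $a_0\in\mathbb R^{p_0}$ short and $x_0\in\mathbb R^n$ sparse. SaS deconvolution asks for both factors, up to a scaling and a shift $s_\ell[\cdot]$.

Kuo, Zhang, Lau and Wright [KZLW19] minimize a simplified Lasso cost $\varphi$ over a sphere. They prove that near the subspaces spanned by a few shifts of $a_0$, every local minimizer is close to a signed shift. For a generic kernel, their theorem needs a sparsity rate $\theta\lessapprox p_0^{-3/4}$, while their experiments succeed up to about $p_0^{-1/2}$. Their analysis is regional, and does not say whether the shifts are near the global minimizers. This suggests the following question.

**Problem 1.1 (Competitors of the shifts).** *Which other points of the sphere minimize $\varphi$, and at what sparsity rates do they displace the shifts?*

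We answer it for generic kernels. Outside the nearly flat part of the landscape, there is one competing family besides truncated shifts. We locate, with sharp constants, the rate at which this family takes over the global minimum and the rate at which it destroys the local minima near the shifts. We also give an exact recovery algorithm that works up to the second rate.

**Organization of this paper.** Section 2 sets up the model. Section 3 states the results and compares them with earlier work. Sections 4 and 5 contain the geometric and algorithmic arguments, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 2 Formulation and Assumptions

### 2.1 Nonconvex SaS over the Sphere

Let $p=3p_0-2$, and index $a\in\mathbb S^{p-1}$ by $W=\{-p_0+1,\dots,2p_0-2\}$. Write $y^j=(y_{j+s})_{s\in W}$ for the $j$-th window of the data, and $\mathcal S_\lambda$ for soft thresholding. The objective, called $\varphi_{\ell^1}$ in [KZLW19], is
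$$\varphi(a)=\min_x\Big\{\tfrac12\|x\|^2-\langle a*x,y\rangle+\tfrac12\|y\|^2+\lambda\|x\|_1\Big\}=\tfrac12\|y\|^2-\tfrac{n\theta}2F_n(a),$$
where
$$F_n(a)=\frac1{n\theta}\sum_{j}\mathcal S_\lambda\big[\langle a,y^j\rangle\big]^2 .$$
Throughout, "minimizer" means a minimizer of $\varphi$ on the sphere, that is, a maximizer of $F_n$. The true kernel will have $F_n\ge1-o(1)$.

### 2.2 Analysis Setting and Assumptions

**Random model.** Fix $c_\lambda>0$ and $\varepsilon\in(0,\frac1{10})$. Let $a_0$ be uniform on $\mathbb S^{p_0-1}$. Independently, let each entry of $x_0$ be a Bernoulli$(\theta)$ variable times a standard normal variable, all independent. We let $p_0\to\infty$ with
$$\lambda=c_\lambda/\sqrt{\theta p_0},\qquad p_0^{-0.9}\le\theta\le1,\qquad n\ge p_0^4 .$$

**Shift truncations.** For $|\ell|\le2p_0-2$, let $u_\ell$ be the restriction of $s_\ell[a_0]$ to $W$. It is the whole shift when $|\ell|<p_0$. We call $\pm u_\ell/\|u_\ell\|$ a *shift truncation*.

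**Resonances.** Let $U$ have columns $u_\ell$. A window has covariance $\theta T$, where $T=UU^*$ is the Toeplitz matrix with symbol $|\hat a_0|^2$. Put
$$\Lambda=\|T\|,\qquad \mathcal E(a)=a^*Ta .$$
We will see that $\Lambda\asymp\log p_0$. A unit vector is an *$\varepsilon$-resonance* if $\mathcal E(a)\ge(1-\varepsilon)\Lambda$.

Such a vector satisfies $\|a-Ta/\Lambda\|\le\sqrt\varepsilon$. Up to an error $2\sqrt\varepsilon$, it is therefore a windowed signal built from the frequencies with $|\hat a_0|^2\ge\sqrt\varepsilon\Lambda$, which form a vanishing fraction of the band. The definition does not involve the phase of $\hat a_0$.

## 3 Main Results: Geometry and Algorithms

### 3.1 Geometry of the Objective

Define
$$\theta_{\rm loc}=\frac{c_\lambda}{\sqrt{2p_0\log\log p_0}},\qquad\theta_{\rm glob}=\frac{\theta_{\rm loc}}{\sqrt\Lambda}.$$

**Theorem 3.1 (Main Geometric Theorem).** *With probability $1-o(1)$, the following hold.*

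**(a)** *If $\theta\le(1-\varepsilon)\theta_{\rm loc}$, every local minimizer with $F_n\ge\varepsilon$ is either within $o(1)$ of a shift truncation or an $\varepsilon$-resonance. At least one is within $o(1)$ of a signed shift.*

**(b)** *If $\theta\le(1-\varepsilon)\theta_{\rm glob}$, the second alternative does not occur, and every global minimizer is within $o(1)$ of a signed shift.*

**(c)** *If $\theta\ge(1+\varepsilon)\theta_{\rm glob}$, every global minimizer is an $\varepsilon$-resonance.*

**(d)** *If $\theta\ge(1+\varepsilon)\theta_{\rm loc}$, every local minimizer with $F_n\ge\varepsilon$ is an $\varepsilon$-resonance.*

*Moreover, $\max_\ell|\langle a,s_\ell[a_0]\rangle|\le2\sqrt\varepsilon$ whenever $a$ is an $\varepsilon$-resonance or $F_n(a)<\varepsilon$.*

In particular, every method that returns a local minimizer of $\varphi$ fails above $\theta_{\rm loc}$, even if it starts at $a_0$.

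### 3.2 Provable Algorithm for SaS Deconvolution

Write $L=\log p_0$ and $\zeta=p^{-0.3}$. Let $P_{\mathbb S}$ denote normalization and $\check a$ the reversal of $a$. Set
$$\nu_n=\tfrac12\langle\nabla F_n(a),a\rangle,\qquad g_n=\tfrac12\nabla F_n(a)-\nu_na,\qquad H_n=\frac1{n\theta}\sum_j\mathbf 1\{|\langle a,y^j\rangle|>\lambda\}\,y^jy^{j*}.$$
Partition $\mathbb Z_n$ into intervals $B$ with $p\le|B|\le2p$. Let $\Pi$ keep the $\lfloor(1+p^{-0.01})\theta|B|\rfloor$ entries of largest magnitude in each interval.

**Algorithm 1.**

*Minimization.*

1. Start at $P_{\mathbb S}[0^{p_0-1};y_0;\dots;y_{p_0-1};0^{p_0-1}]$. Repeat the power step $a\leftarrow P_{\mathbb S}\nabla F_n(a)$ until $F_n(a)\ge1-1/(L\log L)$.
2. If $\|g_n\|>\zeta$, take $v=P_{\mathbb S}g_n$. Otherwise, take a unit $v\perp a$ with $v^*H_nv>\nu_n+\zeta$ and $\langle v,g_n\rangle\ge0$. Set $a\leftarrow a\cos\frac1p+v\sin\frac1p$. Repeat until neither choice is available.

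*Refinement.*

3. Translate $a$ so that $0$ is a median of the distribution $(a_s^2)_s$, restrict to $W$, and normalize. Take $\lceil L\rceil$ power steps with threshold $1$ in place of $\lambda$.
4. From $x=0$, apply $x\leftarrow\Pi[x+\check a*(y-a*x)]$ five times. Then alternate this update with $a\leftarrow P_{\mathbb S}\arg\min_{a\in\mathbb R^W}\|a*x-y\|$.

**Theorem 3.2 (Main Algorithmic Theorem).** *Suppose $\theta\le(1-\varepsilon)\theta_{\rm loc}$ and $\log n\le p_0^{0.05}$. With probability $1-o(1)$, Step 1 ends within $L^2$ iterations and Step 2 within $O(p^3)$ iterations. After $k$ rounds of Step 4,*
$$\|a-\sigma s_\ell[a_0]\|+(n\theta)^{-1/2}\|x-\sigma s_{-\ell}[x_0]\|\le2^{-k},$$
*where the sign $\sigma$ and the shift $\ell$ do not depend on $k$.*

**Proof.** Combine Theorems 5.2 and 5.3. ∎

### 3.3 Relationship to the Literature

**Algorithmic theory for SaS deconvolution.** The objective was introduced in [ZLK+17], which classifies its local minima in the limit of isolated spikes. The closest result to ours is [KZLW19]. For generic kernels, it gives exact recovery when $\theta\lessapprox p_0^{-3/4}$ and $n\gtrsim p_0^5\theta^{-2}\log p_0$. It also treats deterministic incoherent kernels, which we do not. We take from it the penalty rule, the initialization, the view of the gradient as shrinkage in shift space, and rounding by alternating minimization.

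A preconditioned $\ell^4$ objective gives approximate recovery of a truncation for $\theta\lessapprox p_0^{-2/3}$ [ZKW18]. Our coordinatewise use of stationarity follows that paper. Practical variants appear in [LQK+19].

**Other deconvolution models.** Inverse filtering has a phase transition at constant sparsity rates, given a good enough initial estimate of the kernel [SD21]. The guarantees of [QLZ19, SC19] use many independent channels. These results do not describe the minimizers of $\varphi$.

**Sinusoidal artifacts.** Clustering the sliding windows of a time series is known to produce sine waves [KL05, Idé06]. A competition between localized and oscillatory filters also appears in neural models [IG22, LSG24]. Resonances are a phenomenon of the same kind. Our contributions are the classification, the two thresholds, and recovery up to the second threshold.

**Tools.** We use Pisier's Gaussian inequality [Pis86], the covering estimates behind restricted isometry bounds for convolutions [RV08, KMR14], and iterative hard thresholding [BD09].

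### 3.4 Notations

Constants $C,c>0$ may depend on $c_\lambda$ and $\varepsilon$. Asymptotic estimates are uniform over the sphere, and $\|\cdot\|$ is the Euclidean or operator norm. We write $Z$ for a standard normal variable and $\phi$ for its density. We put
$$\eta=\varepsilon/2,\qquad R=\lambda^2/\theta=2(\theta_{\rm loc}/\theta)^2\log L .$$
Note that $R\ge1$ implies $\theta\le Cp^{-1/2}$ and $\lambda\ge cp^{-1/4}$.

## 4 Geometry of $\varphi$ in Shift Space

The four lemmas of this section are proved in Appendix A.

### 4.1 Shifts and Correlations

Coherence bounds are too weak near $\theta=p^{-1/2}$. We use a restricted isometry estimate for powers of $T$ instead. Let $P_0$ be the coordinate projection onto $\{0,\dots,p_0-1\}$. For $P,P'\in\{I,P_0\}$, put $G_j=U^*P'T^{j-1}PU$.

**Lemma 4.1 (Generic kernels).** *There are deterministic diagonal matrices $D_j$, depending on $P,P'$, with the following properties.*

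- *The entries of $D_j$ lie in $[0,(2j-1)!!]$. Consecutive entries differ by at most $2j(2j-1)!!/p_0$.*
- *For $|\ell|<p_0$, $D_1(\ell)$ equals $1$ if $P=P'=I$, and $1-|\ell|/p_0$ otherwise.*
- *If $P=P'$, then $D_2=D_1^2+D_1+O(1/p)$.*

*With probability $1-o(1)$, we have $L/2\le\Lambda\le CL$ and, for all $1\le j\le3L$ and all $\xi,\xi'$,*
$$|\xi^*(G_j-D_j)\xi'|\le(CL)^jp^{-0.45}\big(\|\xi\|_1\|\xi'\|+\|\xi\|\|\xi'\|_1\big).\tag{4.1}$$

Fix such a kernel. Let $\mathcal C=\{\xi:\|\xi\|\le1,\ \|\xi\|_1\le p^{0.3}\}$ and $\|z\|_*=\sup_{\xi\in\mathcal C}\langle\xi,z\rangle$. This norm dominates the Euclidean norm of any $p^{0.6}$ coordinates. For $\xi\in\mathcal C$, (4.1) gives
$$\|U\xi\|^2\le1+p^{-0.1},\qquad\mathcal E(U\xi)\le2+o(1),\qquad\|TPU\xi\|=O(1).\tag{4.2}$$
Call $\xi$ *sparse* if $\|\xi\|=O(1)$ and $\|\xi\|_1=O(p^{0.26})$.

For a unit vector $a$, let $\beta=U^*a$ be its correlations with the shifts, and define
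$$K=\{i:|\beta_i|>p^{-0.29}\},\qquad V=\sum_{i\notin K}\beta_i^2,\qquad J=\sum_{i\in K}\min(\beta_i^2,\lambda^2).$$
We call $V$ the *crosstalk*. Since $|K|\le p^{0.6}$, we have $J\le\|\beta_K\|^2\le\|\beta\|_*^2\le1+p^{-0.1}$.

**Lemma 4.2 (Crosstalk near sparse superpositions).** *If $b=PU\xi$ with $\xi$ sparse, and $\|a-b\|=o(1)$, then $V=1+\mathcal E(a)-\mathcal E(b)+o(1)$.*

### 4.2 Shifts and the Calculus of $\varphi$

Let $F=\mathbb E_{x_0}F_n$.

**Lemma 4.3 (Finite sample deviation).** *Fix any threshold $\lambda\ge1/p$. With probability $1-o(1)$, the quantities $F_n$, $\nabla F_n$ and $H_n$ are within $p^{-1/2}$ of $F$, $\nabla F$ and $\frac12\nabla^2F$, uniformly on the unit ball.*

Let $h(x)=\mathbb E\,\mathcal S_\lambda[\sqrt xZ]^2$. This function is convex, with derivative $Q(x)=\mathbb P(\sqrt x|Z|>\lambda)$. Conditioning on the support gives
$$F(a)=\theta^{-1}\mathbb Eh(X),\qquad X=\sum_i\omega_i\beta_i^2,\qquad\omega_i\sim_{\rm i.i.d.}{\rm Ber}(\theta).$$
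The probability that a window crosses the threshold is $\bar w=\mathbb EQ(X)$. Let $\Delta$ be diagonal, with $\Delta_i=\mathbb E[Q(X)\mid\omega_i=1]-\bar w$. Put
$$M=\bar wT+U\Delta U^*,\qquad\alpha=\Delta\beta,\qquad\nu=a^*Ma .$$
For a direction $v$, write $\gamma=U^*v$ and $Y=\sum_i\omega_i\beta_i\gamma_i$. Differentiation gives
$$\tfrac12\nabla F(a)=Ma=\bar wTa+U\alpha,\tag{4.3}$$
$$\tfrac12v^*\nabla^2F(a)v=v^*Mv+\mathcal H(v),\qquad\mathcal H(v)=2\theta^{-1}\mathbb E[Q'(X)Y^2]\ge0 .$$

**Lemma 4.4 (Size of the gradient terms).** *Let $a$ be a unit vector, and put $X_{\rm d}=\sum_{i\notin K}\omega_i\beta_i^2$.*

(i) *We have $0\le\Delta_i\le\min(1,\beta_i^2/\lambda^2)$ and $\operatorname{tr}\Delta\le p^{0.51}$, and $\alpha$ is sparse.*

(ii) *We have $\sum_ih(\beta_i^2)\le F\le\nu\le\bar w\mathcal E(a)+1+o(1)$. Also, $h(b^2)\ge b^2-2|b|\min(|b|,\lambda)$.*

(iii) *We have $\mathbb E|X_{\rm d}-\theta V|\le\sqrt{\theta\Lambda}\,p^{-0.29}$. If $R\ge1$, then*
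$$-p^{-0.03}\le\bar w-Q(\theta V)\le J/R+p^{-0.03},\qquad F\le\|\beta_K\|^2+VQ(\theta V)+p^{-0.02}.$$

**Origin of the thresholds.** Informally, the term $U\alpha$ in (4.3) pulls toward a shift, and $\bar wTa$ pulls toward a resonance. At a shift the crosstalk is $1$, so $\bar w\approx e^{-R/2}$. The shift loses stability when $\bar w\Lambda\approx1$, that is, at $R\approx2\log L$. At a resonance the crosstalk is $\Lambda$, and $F\approx\Lambda e^{-R/2\Lambda}$. This reaches the value at a shift when $R\approx2\Lambda\log L$.

We will often use the following consequence of the Gaussian tail bound:
$$\theta\le(1-\varepsilon)\theta_{\rm loc},\ \ V\le1+\eta\quad\Longrightarrow\quad Q(\theta V)\le L^{-1-2\eta}.\tag{4.4}$$

### 4.3 Local Minimizers Are Shift Truncations or Resonances

Call a unit vector *stable* if
$$\|Ma-\nu a\|\le2\zeta,\qquad v^*Mv+\mathcal H(v)\le(\nu+2\zeta)\|v\|^2\quad\text{for all }v\perp a .$$
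Every local minimizer $a$ is stable. To see this, delete from $F_n$ the terms with $|\langle a,y^j\rangle|=\lambda$. What remains is a minorant that touches $F_n$ at $a$ and is smooth nearby. Its optimality conditions give $g_n=0$ and $H_n\preceq\nu_nI$ on $a^\perp$, and Lemma 4.3 applies.

**Theorem 4.5 (Stable points).** *Let $a$ be stable, with $F(a)\ge\varepsilon/2$, and not an $\varepsilon$-resonance. Then $F(a)=O(1)$ and $\theta<(1+\varepsilon)\theta_{\rm loc}$. If $\theta\le(1-\varepsilon)\theta_{\rm loc}$, then $a$ is within $o(1)$ of a shift truncation. If in addition $\|\beta_K\|\ge1-o(1)$, then $a$ is within $o(1)$ of a signed shift.*

**Proof.** See Appendix B. ∎

**Proof of Theorem 3.1.** Part (d) and the dichotomy in (a) follow from Theorem 4.5. The existence claim in (a) is part of Lemma 5.1.

In (b), $R\ge2(1+2\varepsilon)\Lambda\log L$. Hence $Q(\theta V)\le L^{-1-2\varepsilon}$ and $\bar w=o(1/L)$ on the whole sphere. A stable point with $F\ge\varepsilon/2$ then satisfies $\nu a=U\alpha+o(1)$. By (4.2), $\mathcal E(a)=o(L)$, so $a$ is not a resonance. A global minimizer has $F\ge h(1)-o(1)=1-o(1)$, so $\|\beta_K\|\ge1-o(1)$ by Lemma 4.4(iii). Theorem 4.5 now applies.

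In (c), Jensen's inequality at a top eigenvector of $T$ gives
$$\max F\ge h(\theta\Lambda)/\theta\ge\Lambda\,\mathbb P\big(|Z|>1+\sqrt{R/\Lambda}\big)\to\infty,$$
because $R/\Lambda\le2(1+\varepsilon)^{-2}\log L$. By Theorem 4.5, only resonances can be stable at such values.

Finally, a resonance has $|\beta_\ell|\le\sqrt\varepsilon+\|Tu_\ell\|/\Lambda=\sqrt\varepsilon+o(1)$. Every unit vector has $\beta_\ell^2\le F+2\lambda$. These two bounds give the last claim. ∎

## 5 Provable Algorithm

In this section $\theta\le(1-\varepsilon)\theta_{\rm loc}$.

### 5.1 Minimization

Resonances may have better objective values than shifts, but a barrier separates the two families. Define
$$\mathcal T=\{a\in\mathbb S^{p-1}:\ F_n(a)\ge1-1/(L\log L),\ \ \mathcal E(a)\le2+\eta/2\}.$$

**Lemma 5.1 (A trap around the shifts).** *On $\mathcal T$ we have $\mathcal E\le2+o(1)$. Every stable point in $\mathcal T$ is within $o(1)$ of a signed shift, and $\mathcal T$ contains a local minimizer.*

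**Proof.** On $\mathcal T$, $V\le3$, so Lemma 4.4(iii) gives $\|\beta_K\|^2\ge1-o(1)$. Hence $V\le1+\eta$. Using (4.4), the same lemma gives $\|\beta_K\|^2\ge1-o(1/L)$. Then
$$\|a-U\beta_K\|^2=1-2\|\beta_K\|^2+\|U\beta_K\|^2=o(1/L),$$
and (4.2) gives $\mathcal E(a)\le2+o(1)$. Theorem 4.5 gives the second claim.

The set $\mathcal T$ is compact and contains $u_0$. The constraint on $\mathcal E$ is never active, so a maximizer of $F_n$ over $\mathcal T$ is a local minimizer. ∎

The initial point lies outside $\mathcal T$, and the first power steps can amplify the top of the spectrum. The main work is to show that the iterates become sparse before this amplification matters.

**Theorem 5.2 (Minimization).** *With probability $1-o(1)$, Step 1 ends in $\mathcal T$ within $L^2$ iterations. Step 2 then ends, within $O(p^3)$ iterations, at distance $o(1)$ from a signed shift.*

**Proof.** See Appendix C. ∎

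### 5.2 Local Refinement

The rounding theorem of [KZLW19] needs $\mu(\theta p)^2\lesssim1$, where $\mu$ is the shift coherence. This fails near $\theta_{\rm loc}$. We use instead the nearly exact sparsity budget in $\Pi$, which leaves too few free entries for $x$ to absorb an error in $a$.

**Theorem 5.3 (Refinement).** *Suppose $\log n\le p_0^{0.05}$. With probability $1-o(1)$, Steps 3 and 4 achieve the bound of Theorem 3.2 from every point within $o(1)$ of a signed shift.*

**Proof.** See Appendix D. ∎

## 6 Discussion

**Comparison with experiment.** The experiments of [KZLW19] use $c_\lambda=0.5$ and $p_0\in[10^3,10^4]$. They report a transition of log-log slope about $-2$, with $\theta\in[10^{-3},10^{-2}]$. Over this range, $\theta_{\rm loc}$ falls from $0.0080$ to $0.0024$, a slope of $-1.9$. The agreement is only suggestive, since our theorems are asymptotic and assume much longer signals.

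**The sparsity-coherence tradeoff.** The authors of [KZLW19] suspect that their condition $\theta\lessapprox1/(p_0\sqrt\mu)$ can be improved. For global optimality over all incoherent kernels, it cannot be improved beyond logarithmic factors.

Take $a_0\propto e_0+\sqrt{\mu/p_0}\,\mathbf 1$, with $\mu\to0$ and $\mu p_0\to\infty$. Its coherence is at most $2\mu$, and $\Lambda\ge\mu p_0/3$. If $\theta\ge2c_\lambda/(p_0\sqrt\mu)$, then $\theta\Lambda\ge\lambda^2$, so $\max F\ge h(\theta\Lambda)/\theta\ge c\Lambda$. Within distance $r$ of a whole shift, however, $F\le\mathcal E\le2(1+8\mu^2p_0)+2r^2\Lambda$. This is smaller when $r$ is a small constant.

**Limitations.** The thresholds belong to this objective and this penalty rule, and are not information-theoretic limits. We treat the unsmoothed objective. We do not classify minimizers with $F_n<\varepsilon$, or those inside the critical window around $\theta_{\rm loc}$. The sample size $n\ge p_0^4$ is unlikely to be optimal.

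## A Basic bounds

### A.1 Proof of Lemma 4.1

**1. (Spectrum.)** Write $a_0=g/\|g\|$ with $g\sim\mathcal N(0,I/p_0)$. Standard Gaussian estimates give $\mathbb E\|\hat g\|_\infty^{2j}\le(CL)^j$ for $j\le3L$. With probability $1-o(1)$, they also give $\|\hat g\|_\infty^2\le CL$ and $\|g\|^2=1+O(L/\sqrt p)$.

The values $|\hat g(2\pi k/p_0)|^2$, for $0<k<p_0/2$, are independent standard exponentials. So $\|\hat a_0\|_\infty^2\ge(1-o(1))L$. Testing $T$ on complex exponentials, and keeping only the columns $|\ell|<p_0$, gives $\frac23\|\hat a_0\|_\infty^2\le\Lambda\le\|\hat a_0\|_\infty^2$.

Normalization changes $G_j$ by at most $(CL)^jL^2/\sqrt p$ in norm. We may therefore build $G_j$ from $g$.

**2. (Mean.)** The entry $(G_j)_{\ell\ell'}$ is the sum of $g_{t_1}\cdots g_{t_{2j}}$ over walks $\ell+t_1-t_2+\dots-t_{2j}=\ell'$ whose positions at odd times lie in prescribed intervals. Let $D_j$ be the diagonal of $\mathbb EG_j$. By Wick's formula, each of the $(2j-1)!!$ pairings contributes the fraction of the $p_0^j$ assignments of its free variables that satisfy the constraints.

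Each position at an odd time contains a free variable with coefficient $\pm1$. So moving $\ell=\ell'$ by one changes each fraction by at most $2j/p_0$. The formula for $D_1$ is a direct count. For $j=2$ and $P=P'$, the three pairings contribute $D_1^2$, $D_1$ and $O(1/p)$.

If $\ell\ne\ell'$, the endpoint equation either has no solution or determines one variable. So $|\mathbb E(G_j)_{\ell\ell'}|\le(2j-1)!!/p_0$. Since $\|\xi'\|_1\le C\sqrt p\|\xi'\|$, these entries fit within (4.1).

**3. (Fluctuation.)** Let $\mathcal C_k=\{\xi:\|\xi\|\le1,\|\xi\|_1\le\sqrt k\}$. Pisier's inequality states that, for smooth functions $f$ and an independent copy $g'$ of $g$,
$$\mathbb E\sup_f|f(g)-\mathbb Ef|\le\tfrac\pi2\,\mathbb E\sup_f|\langle\nabla f(g),g'\rangle| .$$
Apply it to $f=\xi^*G_j\xi'$, with $\xi,\xi'\in\mathcal C_k$. The derivative is a sum of $2j$ terms of the form $\langle A\xi,g'*B\xi'\rangle$ or $\langle g'*A\xi,B\xi'\rangle$. Here $A$ and $B$ are products of interval restrictions and convolutions with $g$ or $\check g$, with $2j-1$ convolutions in total.

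For fixed $v,z$, the variable $\langle v,g'*z\rangle$ has standard deviation at most
$$p_0^{-1/2}\min\big(\|\hat v\|_\infty\|z\|,\ \|v\|\|\hat z\|_\infty\big).$$
By M. Riesz's theorem, interval restrictions are uniformly bounded on $L^{100}$ on the Fourier side. By Nikolskii's inequality, $\|\hat v\|_\infty\le Cp^{0.01}\|\hat v\|_{L^{100}}$ for polynomials of degree $O(p)$. Given $g$, the increments of the derivative process therefore have standard deviation at most
$$C^j\|\hat g\|_\infty^{2j-1}p^{-0.49}\big(\|\hat\xi_1-\hat\xi_2\|_\infty+\|\hat\xi_1'-\hat\xi_2'\|_\infty\big).$$

In the norm $\|\hat\xi\|_\infty$, Maurey's method bounds the logarithm of the covering number of $\mathcal C_k$ at scale $u$ by $CkL^2/u^2$. Using the volume bound for $u<1/p$, Dudley's integral is $O(\sqrt kL^2)$. So the expected supremum is at most $(CL)^j\sqrt k\,L^2p^{-0.49}$.

Markov's inequality and a union bound over $j$ and dyadic $k\le4p$ give the bound $(CL)^j\sqrt k\,p^{-0.46}$ simultaneously. For unit $\xi,\xi'$, choose $\sqrt k\asymp\max(\|\xi\|_1,\|\xi'\|_1)$. ∎

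### A.2 Proof of Lemma 4.2

Take $P'=P$. By (4.1) and (4.2), $\|\beta-D_1\xi\|_*=o(1)$. So $\|\beta_K\|\le\|D_1\xi\|+o(1)$. Conversely,
$$\|D_1\xi\|^2=\langle D_1\xi,\beta\rangle+o(1)\le\|D_1\xi\|\|\beta_K\|+O(p^{0.26-0.29})+o(1).$$
Hence $\|\beta_K\|^2=\|D_1\xi\|^2+o(1)$. Also $\mathcal E(b)=\|D_1\xi\|^2+\xi^*D_1\xi+o(1)$, and $\xi^*D_1\xi=\|b\|^2+o(1)=1+o(1)$. Now use $V=\mathcal E(a)-\|\beta_K\|^2$. ∎

### A.3 Proof of Lemma 4.3

We have $\mathbb EH_n=\frac12\nabla^2F$. It suffices to bound the deviation of $H_n$, since the other two bounds follow by integrating from the origin.

Let $a'$ range over a $p^{-20}$-net of the ball. If $\|a-a'\|\le p^{-20}$, then $H_n(a)$ lies between the two matrices formed with the indicators of $|\langle a',y^j\rangle|>\lambda\pm p^{-20}\|y^j\|$.

Given the support, $\langle v,y^j\rangle$ is a centered Gaussian. So $\mathbb E\langle v,y^j\rangle^{2k}\le(2k-1)!!\,\theta\Lambda^k$ for unit $v$. For the same reason, $\langle a',y^j\rangle$ has density at most $C/\lambda$ near $\pm\lambda$. The two indicators therefore differ with probability $O(p^{-9})$. By Cauchy–Schwarz, the two matrices have means within $1/p$ of each other.

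There are $N\ge cp^3$ independent windows spaced $4p_0-3$ apart. The full average is the mean of the cyclic translates of their average. By Jensen's inequality, it obeys the same Bernstein bound. A union bound over $a'$ and a $\frac14$-net of directions $v$ bounds the deviation by
$$C\theta^{-1}\Lambda\big(\sqrt{\theta pL/N}+pL/N\big)\le p^{-0.55+o(1)}.\qquad∎$$

### A.4 Proof of Lemma 4.4

With $z=\lambda/\sqrt x$, we have
$$Q'(x)=z\phi(z)/x\le\min(\lambda^{-2},1/x).\tag{A.1}$$
Hence $Q(x)-Q(x-b)\le2b/x$ for $0\le b\le x$. Also,
$$\Delta_i=\tfrac{1-\theta}\theta\,\mathbb E\big[\omega_i\big(Q(X)-Q(X-\beta_i^2)\big)\big].$$
This gives the bound on $\Delta_i$, and
$$\operatorname{tr}\Delta\le\min(\Lambda/\lambda^2,2/\theta)\le C\sqrt{pL}.$$
So $\Delta^{1/2}$ maps the unit ball into $\mathcal C$, and $\|\Delta^{1/2}\beta\|\le\|\beta\|_*$. Thus $\alpha$ is sparse and $\nu\le\bar w\mathcal E+1+o(1)$.

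The rest of (ii) follows from the superadditivity of $h$, the inequality $h(x)\le xQ(x)$, the identity $\theta\nu=\mathbb E[XQ(X)]$, and $\mathcal S_\lambda[t]^2\ge t^2-2\lambda|t|$.

The first bound in (iii) is a variance calculation. If $R\ge1$, it gives $|\mathbb EQ(X_{\rm d})-Q(\theta V)|\le p^{-0.03}$ by (A.1). The bounds on $\bar w$ then follow from
$$0\le Q(X)-Q(X_{\rm d})\le\sum_{i\in K}\omega_i\min(1,\beta_i^2/\lambda^2).$$
Finally, $h(X)\le X-X_{\rm d}+X_{\rm d}Q(X_{\rm d})$, and $\mathbb E[X_{\rm d}Q(X_{\rm d})]\le\theta V\big(\mathbb EQ(X_{\rm d})+p^{-0.58}/\lambda^2\big)$. ∎

## B Analysis of geometry

We prove Theorem 4.5, writing $\mathcal E=\mathcal E(a)$.

**1. (Few windows cross the threshold.)** Stability gives $M\preceq(\nu+4\zeta)I$. Hence $\bar w\Lambda\le\nu+4\zeta\le\bar w\mathcal E+2$. Since $\mathcal E<(1-\varepsilon)\Lambda$,
$$\bar w=O(1/L),\qquad\varepsilon/2\le F\le\nu=O(1).$$
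Put $s=\bar w/(\nu+4\zeta)\le1/\Lambda$. By (4.3),
$$b:=U\alpha/(\nu+4\zeta)=(I-sT)a+O(\zeta).\tag{B.1}$$

**2. (No such point exists above the threshold.)** Suppose $\theta\ge(1+\varepsilon)\theta_{\rm loc}$. Then $\mathbb E|X_{\rm d}-\theta V|\le\theta p^{-0.03}$, so $\bar w\ge\frac12Q\big(\theta(V-2p^{-0.03})_+\big)$. Since $\bar w=O(1/L)$, the Gaussian tail asymptotics give
$$V\le(1+o(1))\frac{R}{2\log L}+o(1)\le(1+\varepsilon)^{-2}+o(1).$$
In particular $\mathcal E\le3$. So $\|sTa\|^2\le\mathcal E/\Lambda=o(1)$, and $\|a-b\|=o(1)$. As $0\preceq I-sT\preceq I$ commutes with $T$, we also have $\mathcal E(b)\le\mathcal E+o(1)$. Lemma 4.2 gives $V\ge1-o(1)$, a contradiction.

From now on, $\theta\le(1-\varepsilon)\theta_{\rm loc}$. Lemma 4.4(iii) gives $Q(\theta V)=O(1/L)$. So $R/V\ge\log L$ and $\mathcal E=o(R)$.

**3. (Crosstalk is negligible.)** We claim that $Q(\theta V)<1/(L\sqrt{\log L})$. Suppose not. Then $V>1+\eta$ by (4.4). Also $R/V\asymp\log L$, which forces $\theta\ge p^{-0.51}$.

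Let $\varsigma=\|Ta-\mathcal Ea\|$. If $\varsigma>0$, test stability with $v=(Ta-\mathcal Ea)/\varsigma$, for which $\mathbb EY=\theta\varsigma$. The parts of $X$ and $Y$ indexed by $K$ have expected absolute value at most $2\theta$. The remaining parts have standard deviation at most $\theta p^{-0.03}$. So, with probability at least $\frac12$,
$$\theta(V-p^{-0.02})\le X\le\theta(V+C),\qquad Y\ge\theta(\varsigma-C).$$
The function $Q'$ increases on $(0,\lambda^2/3]$, so (A.1) gives $Q'(X)\ge\frac12Q'(\theta V)$ on this event. The bound $Q(x)\le2\phi(z)/z$ gives
$$\theta Q'(\theta V)\ge\frac{R\,Q(\theta V)}{2V^2}\ge\frac{\sqrt{\log L}}{2LV}.$$
Since $\mathcal H(v)=O(1)$, we conclude that $\varsigma^2=o(L\mathcal E)$.

Now (4.2) and (B.1) give
$$O(1)\ge\langle Tb,a\rangle\ge\mathcal E-(\mathcal E^2+\varsigma^2)/\Lambda-o(1)\ge(\varepsilon-o(1))\mathcal E .$$
So $\mathcal E=O(1)$ and $\|Ta\|^2=o(L)$. By (B.1), $\|a-b\|=o(1)$ and $\mathcal E(b)=\mathcal E+o(1)$. Lemma 4.2 gives $V=1+o(1)$, a contradiction.

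**4. (Curvature along one shift.)** Fix $\delta>0$, and let constants depend on it. Suppose, for a contradiction, that $a$ is at distance at least $\delta$ from every $\pm u_i/\|u_i\|$ with $\|u_i\|^2\ge\varepsilon/6$.

Let $w'\in\{0,\bar w\}$ satisfy $w'=o(1/L)$. Put
$$B=(\nu I-w'T)^{-1}=I/\nu+o(1),\qquad\Gamma=U^*BU,\qquad r_i=(1-\Delta_i\Gamma_{ii})\beta_i .$$
We claim that
$$|r_i|\ge c\min(|\beta_i|,\lambda)\quad\text{for every }i.\tag{B.2}$$
This is clear if $\Delta_i\Gamma_{ii}\le\frac12$. Otherwise, $\|u_i\|^2\ge\nu/3$ and $\Delta_i\ge c$, so $|\beta_i|\ge c\lambda$. Let $v$ be the projection of $Bu_i$ onto $a^\perp$. Then
$$\gamma_i=(\|u_i\|^2-\beta_i^2)/\nu+o(1)\ge c .$$
Given $\omega_i=1$, we have $\mathbb E(X-\beta_i^2)\le\theta\mathcal E=o(\lambda^2)$ and $\mathbb E|Y-\beta_i\gamma_i|\le C\theta L=o(\lambda)$. By (A.1), $\mathcal H(v)\ge c\lambda/|\beta_i|$.

On the other hand, $M\succeq w'T+\Delta_iu_iu_i^*$. Stability therefore gives
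$$\mathcal H(v)\le(Bu_i)^*(\nu I-M)Bu_i+O(\zeta)\le\Gamma_{ii}(1-\Delta_i\Gamma_{ii})+O(\zeta).$$
Multiplying by $|\beta_i|$ and using $\zeta=o(\lambda)$ proves (B.2).

**5. (First application.)** Take $w'=0$, and write $\operatorname{off}$ for the off-diagonal part of a matrix. By (4.3),
$$\nu r=\bar wU^*Ta+\operatorname{off}(U^*U)\alpha+O(\sqrt L\zeta).$$
So $\|r\|_*=O(1/L)$, by (4.1) and (4.2). Then (B.2) gives $J=O(L^{-2})$. Together with Step 3 and Lemma 4.4(iii), this gives $\bar w=o(1/L)$.

**6. (Second application.)** We may now take $w'=\bar w$. Then $a=BU\alpha+O(\zeta)$, so $r=\operatorname{off}(\Gamma)\alpha+O(p^{-0.29})$.

Expand $\Gamma=\sum_{j\ge1}\nu^{-j}\bar w^{j-1}U^*T^{j-1}U$. The terms with $j>L$ have total norm at most $1/p$. Apply (4.1) to the other terms, with the test vector $(|\alpha_i|\operatorname{sign}r_i)_i$. Writing $S=\sum_i|\alpha_i|\sqrt{\Delta_i}$, we obtain from (B.2) and Lemma 4.4(i) that
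$$c\lambda S\le\sum_i|\alpha_i||r_i|\le Cp^{-0.44}\|\alpha\|_1+Cp^{-0.29}.$$
Splitting according to whether $\sqrt{\Delta_i}\ge p^{-0.18}$ gives
$$\|\alpha\|_1\le p^{0.18}S+p^{-0.18}\sqrt{\Lambda\operatorname{tr}\Delta}\le p^{0.18}S+p^{0.08}.$$
Since $\lambda\ge cp^{-1/4}$, it follows that $\|\alpha\|^2\le S=o(1)$. Then $\nu=\bar w\mathcal E+\langle U\alpha,a\rangle=o(1)$, a contradiction.

So $a$ is within $o(1)$ of some $\pm u_\ell/\|u_\ell\|$ with $\|u_\ell\|^2\ge\varepsilon/6$. By (4.1), $\|\beta\|_*\le\|u_\ell\|+o(1)$. If $\|\beta_K\|\ge1-o(1)$, then $\|u_\ell\|\to1$, which proves the last claim. ∎

## C Analysis of algorithm: minimization

We prove Theorem 5.2. Let $a^t$ be the iterates of Step 1. Put
$$\rho_t=\tfrac12\|\nabla F_n(a^t)\|,\qquad s_t=\bar w(a^t)/\rho_t,\qquad\Phi_t=1-F_n(a^t).$$
We have $\rho_t\ge\nu_n\ge F_n(a^t)$. Convexity of $F_n$ gives
$$\Phi_t-\Phi_{t+1}\ge2(\rho_t-\nu_n)\ge\|g_n(a^t)\|^2/\rho_t .\tag{C.1}$$

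**1. (Initialization.)** Let $\bar x$ be the restriction of $x_0$ to $|\ell|<p_0$, and let $\tau$ be its support. With probability $1-o(1)$, we have $|\tau|\asymp\|\bar x\|^2\asymp\lambda^{-2}$, and a constant fraction of $\tau$ has $|\ell|\le p_0/2$ and $|\bar x_\ell|\ge1$.

By (4.1), $a^0=P_0U\xi^0$, where $\xi^0$ is sparse and equals $\bar x$ times a scalar of order $\lambda$. Also $\|\beta^0-D_1\xi^0\|_*=o(1)$. The map $b\mapsto\sqrt{h(b^2)}$ is $1$-Lipschitz, so Lemma 4.4(ii) gives $F_n(a^0)\ge c$. Hence $\rho_t\ge c$ for all $t$.

Split $\{|\ell|<p_0\}$ into $\lfloor p^{0.05}\rfloor$ nearly equal intervals, called blocks. Within each block, rank the points of $\tau$ by decreasing $|\bar x_i|$. If $i$ has rank $k$, let $\pi(i)$ be the point of rank $\lceil k/2\rceil$. The *relative rank* of $i$ is $k$ divided by the number of points in its block.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$, the empirical distribution function of $|\bar x_i|$ in every block is within $p^{-0.02}$ of that of $|Z|$. Let $u\in[L^{-4},\frac12]$, and let $i$ have relative rank at least $u$. The Gaussian tail probability at $|\bar x_i|$ is then at least $u/2$. At $|\bar x_{\pi(i)}|$ it is at most $0.6$ times as large. The hazard rate of $|Z|$ at $z$ is at most $z+1$, so
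$$|\bar x_{\pi(i)}|\ge\big(1+c/\log(1/u)\big)|\bar x_i| .\tag{C.2}$$

**2. (Induction hypothesis.)** Let $t_*$ be the stopping time of Step 1, capped at $\lfloor L^2\rfloor$. We prove, for all $t\le t_*$, that
$$\sum_{r<t}(s_r-L^{-1-\eta})_+\le R^{-1/2},\qquad\sum_{r<t}\Phi_r\le L^{0.9}.\tag{$H_t$}$$
The case $t=0$ is empty. Assume $(H_t)$. The estimates below then hold at time $t$ and at all earlier times.

Put $\kappa_{t,j}=s_{t-1}\cdots s_{t-j}$ and $\kappa_{t,0}=1$. The AM–GM inequality gives $\kappa_{t,j}\le(R^{-1/2}/j+L^{-1-\eta})^j$. For any fixed $C$, therefore,
$$\kappa_{t,j}\le(o(1)/j)^j\quad\text{and}\quad\kappa_{t,j}(CL)^j\le e^{CL/\sqrt R}=p^{o(1)}\qquad(1\le j\le L),\tag{C.3}$$
while $\sum_{j>L}\kappa_{t,j}(CL)^{j+1}\le1/p$.

**3. (Crosstalk stays near one.)** Let $\xi^{r+1}=\alpha(a^r)/\rho_r$, and let $P_r=I$ for $r\ge1$. Unrolling (4.3) gives
$$a^t=\sum_{j=0}^t\kappa_{t,j}T^j\big(P_{t-j}U\xi^{t-j}+O(p^{-1/2})\big).\tag{C.4}$$
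For sparse $\xi$ and $1\le j\le L+1$, (4.1) applied to $G_{2j+1}$ gives $\|T^jPU\xi\|\le(Cj)^j+(CL)^{j+1}p^{-0.095}$. Factor out $s_{t-1}$ and use (C.3). With $s_{-1}=0$, we obtain
$$\|T^m(a^t-P_tU\xi^t)\|\le Cs_{t-1}+p^{-0.09}=o(1),\qquad m=0,1.\tag{C.5}$$
Thus $\|Ta^t\|$ and $\rho_t$ are $O(1)$. Lemma 4.2 gives $V(a^t)=1+o(1)$, so $\mathcal E(a^t)\le2+o(1)$.

**4. (A coordinatewise model.)** With $X$ evaluated at $a^r$, define
$$w_r(b)=\mathbb EQ(X+b^2),\qquad\psi_r(b)=(w_r(b)-w_r(0))\,b .$$
The ratio $\psi_r(b)/b$ is nonnegative and increases with $|b|$. Moreover $bw_r(b)=\mathbb E\big[Z\,\mathcal S_\lambda[bZ+\sqrt XZ']\big]$, where $Z'$ is an independent standard normal. So $0\le\psi_r'\le1$.

Let $\bar D_j$ be $D_j$ with its entries on each block replaced by the first entry of that block. Define vectors supported on $\tau$ by
$$\tilde\xi^0=\xi^0,\qquad b^t=\sum_{j\le\min(t,L)}\kappa_{t,j}\bar D_{j+1}\tilde\xi^{t-j},\qquad\tilde\xi^{t+1}=\psi_t(b^t)/\rho_t .$$
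Here $D_{j+1}$ is the diagonal matrix attached to $U^*T^jP_{t-j}U$.

Let $\delta_t=\|\beta^t-b^t\|_*$. Changing one $\omega_i$ shows that $|\Delta_i+\bar w-w_r(\beta_i)|\le\theta$. The set $K\cup\tau$ has at most $p^{0.6}$ elements, and $\Delta_i\le Cp^{-0.08}$ outside it. Therefore
$$\|\xi^{r+1}-\tilde\xi^{r+1}\|\le(\delta_r+Cp^{-0.08})/\rho_r .$$
Apply $U^*$ to (C.4), and use Lemma 4.1 and (C.3). This gives
$$\delta_t\le(\rho_{t-1}^{-1}+Cs_{t-1})\max_{r<t}\delta_r+Cp^{-0.05}.$$
We have $\rho_r^{-1}\le1+C\Phi_r$. By $(H_t)$, the accumulated factor is $e^{o(L)}$. Hence $\delta_t\le p^{-0.04}$.

Suppose $i,i'$ lie in one block and $|\bar x_{i'}|\ge\varrho|\bar x_i|$ with $\varrho\ge1$. Then $|b^t_{i'}|\ge\varrho|b^t_i|$. This follows by induction, because the two coordinates obey the same recursion, its coefficients are nonnegative, and $\psi_r(b)/b$ increases with $|b|$. So (C.2) holds with $b^t$ in place of $\bar x$.

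Put $J_t=\sum_i\min((b_i^t)^2,\lambda^2)\le2$. By Lemma 4.4(iii) and (4.4),
$$\bar w(a^t)\le2L^{-1-2\eta}+J_t/R .\tag{C.6}$$

**5. (Unequal spikes force progress.)** We claim that
$$J_t\ge L^{-2-2\eta}\quad\Longrightarrow\quad\Phi_t-\Phi_{t+1}\ge cJ_t^{5/4}.\tag{C.7}$$
Write $b=b^t$, $w=w_t$ and $\Sigma=\sum_ib_i^2(w(b_i)-\nu)^2$. We first show that $\Sigma\ge cJ_t/\log^2(4/J_t)$.

For a small constant $c_1$, every coordinate with $|b_i|\le c_1\lambda$ has $w(b_i)\le\bar w+c_1^2\le\nu/2$. If these coordinates carry half of $J_t$, then $\Sigma\ge cJ_t$.

Otherwise, at least $J_t/(2\lambda^2)$ coordinates have $|b_i|>c_1\lambda$. Since $\lambda^2|\tau|=O(1)$, at least half of them have relative rank at least $u=cJ_t$. For these, $|b_{\pi(i)}|\ge(1+\delta)|b_i|$, where $\delta=c/\log(4/J_t)$. Also $\mathbb P(X\le\lambda^2)\ge\frac12$, so (A.1) gives
$$w(b_{\pi(i)})-w(b_i)\ge c\delta\lambda/|b_i| .$$
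The pair $\{i,\pi(i)\}$ therefore contributes at least $c\delta^2\lambda^2$ to $\Sigma$. Each index lies in at most three pairs, which proves the bound on $\Sigma$.

Now correlate $g_n$ with the vectors $u_i$, $i\in\tau$, whose Gram matrix is $I+O(p^{-0.1})$. By (4.3) and Steps 3 and 4,
$$2\|g_n\|\ge\sqrt\Sigma-C\bar w-Cp^{-0.04}.$$
By (C.6), the last two terms are $o(\sqrt\Sigma)$. Inequality (C.1) gives (C.7).

**6. (Closing the induction.)** Let $1\le t<t_*$. By (C.5) and Step 4, $a^t$ is within $Cs_{t-1}+Cp^{-0.04}$ of the span of $\{u_i\}_{i\in\tau}$. So $\|\beta^t_\tau\|^2\ge1-Cs_{t-1}^2-Cp^{-0.04}$. Lemma 4.4(ii), Cauchy–Schwarz and (C.6) give
$$\Phi_t\le C\sqrt{\max(J_t,J_{t-1})}+CL^{-2}.$$
Since $\Phi_t>1/(L\log L)$, (C.7) applies to the larger of $J_t$ and $J_{t-1}$. It yields $\Phi_{t-1}-\Phi_{t+1}\ge c\Phi_t^{5/2}$.

The nonincreasing sequence $\Phi_r$ thus spends $O(f^{-3/2})$ steps in each interval $(f/2,f]$. Hence
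$$\Phi_r\le Cr^{-2/3}\qquad(1\le r\le t).$$
This gives the second half of $(H_{t+1})$.

The terms $J_r<L^{-2-2\eta}$ have sum at most $1$. By (C.7) and Hölder's inequality, the other terms with $N\le r<\min(2N,t)$ have sum at most $CN^{1/5}\Phi_N^{4/5}\le CN^{-1/3}$. Summing over dyadic $N$ gives $\sum_{r\le t}J_r=O(1)$. By (C.6), the first sum in $(H_{t+1})$ is $O(1/R)\le R^{-1/2}$. The step from $(H_0)$ to $(H_1)$ needs only (C.6).

The induction is complete, and $t_*=O((L\log L)^{3/2})$. So the cap is not reached. Step 3 of this proof shows that $a^{t_*}\in\mathcal T$.

**7. (Second-order steps.)** For a unit direction $v$, write $A=\sum_i\omega_i\gamma_i^2$. The third derivative of $h(X)$ along $v$ is $12Q'(X)YA+8Q''(X)Y^3$. Since $Y^2\le XA$, this is $O(A^{3/2}/\lambda)$. So $\nabla^2F$ is $p^{0.26}$-Lipschitz.

The function $f(t)=\frac12F_n(a\cos t+v\sin t)$ has a Lipschitz derivative. By Lemma 4.3, almost everywhere on $[0,1/p]$,
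$$f''(t)=v^*H_n(a)v-\nu_n(a)+O(p^{-1/2}),\qquad|f''(t)|=O(L).$$
Either kind of move in Step 2 therefore raises $F_n$ by at least $p^{-3}$. It changes $\mathcal E$ by $o(1)$, so by Lemma 5.1 the iterates stay in $\mathcal T$, where $F_n\le3$. The loop stops after $O(p^3)$ moves, at a stable point. Lemma 5.1 completes the proof. ∎

## D Analysis of algorithm: local refinement

We prove Theorem 5.3. The median used in Step 3 lies in the support of the nearby shift. After translation, $a$ is therefore within $o(1)$ of some $a_\star=\sigma u_\ell$ with $|\ell|<p_0$. Put
$$x_\star=\sigma s_{-\ell}[x_0],\qquad d=a-a_\star,\qquad z=x-x_\star,\qquad N=\sqrt{n\theta},\qquad\Omega=\operatorname{supp}x_\star .$$

**1. (Power steps at threshold one.)** Formula (4.3) holds for any threshold. At threshold $1$, we have $\bar w\le\theta\Lambda$, $\Delta_i\le\beta_i^2$ and $\Delta_\ell\ge c$. For $i\ne\ell$, (4.1) gives $|\beta_i|\le\|d\|+p^{-0.44}$. Since $\operatorname{tr}\Delta\le\Lambda$, it also gives
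$$\Big\|\sum_{i\ne\ell}\Delta_iu_iu_i^*\Big\|\le\max_{i\ne\ell}\Delta_i+p^{-0.44}.$$
With Lemma 4.3, each step satisfies $\|d^+\|\le C\|d\|^2+Cp^{-0.44}$. After $\lceil L\rceil$ steps, $\|d\|\le p^{-0.4}$.

**2. (Typical events.)** The following hold with probability $1-o(1)$, for all shifts $\ell$ at once.

(i) Every interval $B$ with $p\le|B|\le2p$ contains $(1\pm p^{-0.01})\theta|B|$ spikes. At most $p^{-0.01}n\theta$ spikes have magnitude below $p^{-0.01}$.

(ii) For every $f$ supported in $[-2p,2p]$,
$$\|f*x_\star\|=(1+o(1))N\|f\|,\qquad\|(f*x_\star)_\Omega\|\le CN\big(|f_0|+p^{-0.2}\|f\|\big).$$

(iii) For every $d\in\mathbb R^W$, the entries of $\check a_\star*d*x_\star$ larger than $L^2\|d\|$ in magnitude have norm $o(N\|d\|)$.

Claim (i) follows from Chernoff's bound.

For (ii), consider the matrix $\big(\sum_jx_{0,j-l}x_{0,j-l'}\big)_{l,l'}$, and its version with $j\in\operatorname{supp}x_0$ and $l,l'\ne0$. Their means are $n\theta I$ and $n\theta^2I$. Their entries have variance $O(n\theta)$ on the diagonal and $O(n\theta^2)$ off it. Markov's inequality for the Frobenius norm gives (ii).

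For (iii), apply Lemma 4.3 with threshold $L^2$ to $a_0*\check x_0$. By the fourth moment bound in A.3, the squared norm in question is at most $N^2\|d\|^2(3\Lambda^2/L^4+p^{-1/2})$.

Call a vector *locally sparse* if it has $O(\theta p)$ nonzeros in each interval of length $p$. Cut such vectors into pieces of length about $p_0/4$, each of which interacts with $O(1)$ others. Then (4.1) and Young's inequality give, for locally sparse $\xi,\xi'$,
$$|\langle a_\star*\xi,a_\star*\xi'\rangle-\langle\xi,\xi'\rangle|\le p^{-0.1}\|\xi\|\|\xi'\|,\qquad\|d*\xi\|\le Cp^{1/4}\|d\|\|\xi\| .\tag{D.1}$$

**3. (Update of $x$.)** Suppose $\|d\|\le p^{-0.4}$ and $\|z\|\le2N$. The argument of $\Pi$ is $x_\star+e$, where
$$e=z-\check a*a*z-\check a*d*x_\star .$$
By (i), $x_\star$ obeys the budget of $\Pi$. So $\|z^+\|\le2\|e_S\|$, where $S=\Omega\cup\operatorname{supp}x^+$.

Put $f=\check a_\star*d$. Then $\|f\|\le\sqrt\Lambda\|d\|$ and $f_0=-\|d\|^2/2$. By (D.1) and (ii),
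$$\|z^+\|\le Cp^{-0.1}\|z\|+2\|(f*x_\star)_S\|+o(N\|d\|).$$
In particular, $\|z^+\|\le Cp^{-0.1}N$. By (i), $x^+$ misses only $O(p^{-0.01}n\theta)$ spikes. The budget then forces $|S\setminus\Omega|=O(p^{-0.01}n\theta)$. Using (ii) on $\Omega$ and (iii) on $S\setminus\Omega$, we obtain
$$\|z^+\|\le Cp^{-0.1}\|z\|+o(N\|d\|).\tag{D.2}$$
The five initial updates therefore give $\|z\|\le p^{-0.4}N$.

**4. (Update of $a$.)** If $\|z\|\le p^{-0.4}N$, then (ii) and (D.1) give $\|v*x\|\ge N\|v\|/2$ for all $v\in\mathbb R^W$. The least squares solution $a'$ satisfies
$$\|(a'-a_\star)*x\|\le\|a_\star*z\|\le2\|z\| .$$
After normalization, $\|d^+\|\le8\|z\|/N$. Together with (D.2), this shows that each round multiplies $\max(\|d\|,\|z\|/N)$ by $o(1)$, uniformly over rounds. ∎
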